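\documentclass[a4paper,11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}
\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}
\newcommand{\tO}{\widetilde{\mathbf O}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
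\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Optimal scaling of Metropolis Adjusted Langevin Trajectories:\\
a necessary and sufficient smoothness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth a product target has to be for the $d^{1/4}$ scaling limit of Metropolis Adjusted Langevin Trajectories (MALT). Riou-Durand and Vogrinc proved this limit for $C^4$ potentials with bounded derivatives of orders two to four. Let $\cI(\lambda)$ be the part of the Fisher information of one component that is carried by frequencies above $\lambda$. We show that the step-size $d^{-1/4}$ keeps the acceptance rate away from zero if and only if $\cI(\lambda)=O(\lambda^{-3})$, and that the classical Gaussian limit holds if and only if $\cI(\lambda)=o(\lambda^{-3})$. For positive friction we assume only that the score has finite moments. For zero friction, that is for Hamiltonian Monte Carlo, we assume that it is Lipschitz. For positive friction we also compute the leading order of the energy error for every product target with a Lipschitz score, and for many rougher ones. It involves an explicit aliasing term that does not depend on the friction. This gives scaling limits with exact constants for Laplace, bridge and Huber targets.
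\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec_intro}

Let $\Pi\propto e^{-\Phi}$ be a positive probability density on $\R^d$, to be sampled with the help of $\nabla\Phi$. A standard approach adds a Gaussian velocity and discretizes the kinetic Langevin diffusion with friction $\gamma\ge0$,
\begin{equation}\label{eq_langevin}
\dd X_t=V_t\,\dd t,\qquad \dd V_t=-\nabla\Phi(X_t)\,\dd t-\gamma V_t\,\dd t+\sqrt{2\gamma}\,\dd W_t,
\end{equation}
which leaves $\Pi_*\triangleq\Pi\otimes\mathcal N_d(\mathbf 0,\mathbf I_d)$ invariant. The MALT sampler of Riou-Durand and Vogrinc \cite{RV} follows such a discretization for a time $T$ with step-size $h$. It then accepts or rejects the whole trajectory according to its energy error $\Delta$. The case $\gamma=0$ is Hamiltonian Monte Carlo (HMC). An iteration costs about $T/h$ gradients, so one wants to know how fast $h$ must decrease with $d$. Since \cite{RGG,RR}, questions of this kind have been studied on product targets, where they have exact answers. We work with the following ones.

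\begin{assumption}\label{ass_moments}
$\Phi(\bx)=\sum_{i=1}^d\phi(\bx(i))$, where $\phi:\R\to\R$ is locally absolutely continuous, $\int e^{-\phi}=1$, and $\int|\phi'|^pe^{-\phi}<\infty$ for every $p\ge1$.
\end{assumption}

The score $\phi'$ may be discontinuous or grow faster than linearly, and the tails of $\Pi$ may be heavy. For $\gamma=0$ we need a stronger condition, the usual one under which \eqref{eq_langevin} is well posed.

\begin{assumption}\label{ass_lip}
$\Phi$ has the same product form, with $\int e^{-\phi}=1$, $\phi\in C^1(\R)$, and $\phi'$ Lipschitz with constant $M$.
\end{assumption}

Assumption \ref{ass_lip} implies Assumption \ref{ass_moments}. Indeed, integrating $e^{-\phi(x+t)}\ge e^{-\phi(x)-t\phi'(x)-Mt^2/2}$ in $x$ shows that the score is sub-Gaussian.

The known scaling limit asks for much more. In \cite[Theorem 1]{RV}, $\phi$ is $C^4$ with bounded derivatives of orders $2$, $3$ and $4$, and $e^{-\phi}$ has a finite eighth moment. The conclusion is that for $h=\ell d^{-1/4}$,
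\begin{equation}\label{eq_classical}
\Delta\ \Rightarrow\ \mathcal N\big(\tfrac12\ell^4\Sigma,\ \ell^4\Sigma\big)\qquad\text{as }d\to\infty,
\end{equation}
with a constant $\Sigma$ recalled in Section \ref{sec_scaling}. This extends the result of Beskos, Pillai, Roberts, Sanz-Serna and Stuart \cite{BPRSS} for HMC, and leads to the optimal acceptance rate $0.651$. A general derivation of such limits from the order of the energy error is given in \cite{DSZ}. Non-asymptotic bounds of order $d^{1/4}$ for related samplers are available beyond product targets, when the Hessian is Lipschitz in the Frobenius norm; see \cite{CGJ,Ob}. The effect of Hessian regularity on the dependence on the condition number is studied in \cite{BR}.

Less is known about rough targets. The smoothness required by random walk Metropolis was reduced in \cite{DLMR}. Vogrinc and Kendall \cite{VK} used fractional Brownian motion to build targets on which random walk Metropolis and the Metropolis adjusted Langevin algorithm scale anomalously, and they asked which analytic features of a target cause this. For HMC with piecewise affine potentials, Dinh, Ho and Nguyen \cite{DHN} obtained the step-size $d^{-1/2}$ and the acceptance rate $0.45$. None of these works decides, for a given $\phi$, whether \eqref{eq_classical} holds. We give such a criterion, which answers the question of \cite{VK} for MALT and HMC within the classes above.

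The paper proceeds as follows.
\begin{itemize}
\item In Section \ref{sec_malt}, we recall the sampler and show that its energy error is asymptotically Gaussian, however rough the score. This reduces the scaling problem to a single variance.
\item In Section \ref{sec_scaling}, we compute this variance for positive friction (Theorem \ref{thm_variance}). We then give necessary and sufficient conditions for the $d^{1/4}$ scaling and for the limit \eqref{eq_classical}, for every friction including zero (Theorem \ref{thm_iff}).
\item In Section \ref{sec_rough}, we derive the limits and tuning rules that replace \eqref{eq_classical} at and below the critical smoothness.
\end{itemize}
Appendix \ref{sec_notations} lists the notations, and the later appendices contain the proofs.

\section{The energy error of Langevin trajectories}\label{sec_malt}

Fix a Borel version of $\phi'$, and let $\eta\triangleq e^{-\gamma h/2}$ and $L\triangleq\lfloor T/h\rfloor$. With independent standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\xi'$, one OBABO step maps $(\bx_0,\bv_0)$ to $(\bx_1,\bv_1)$ by
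\begin{align*}
\bv_0'&=\eta\bv_0+\sqrt{1-\eta^2}\,\boldsymbol\xi\tag{O}\\
\bv_{1/2}&=\bv_0'-(h/2)\nabla\Phi(\bx_0)\tag{B}\\
\bx_1&=\bx_0+h\bv_{1/2}\tag{A}\\
\bv_1'&=\bv_{1/2}-(h/2)\nabla\Phi(\bx_1)\tag{B}\\
\bv_1&=\eta\bv_1'+\sqrt{1-\eta^2}\,\boldsymbol\xi'.\tag{O}
\end{align*}
The energy error of this step is $\Phi(\bx_1)-\Phi(\bx_0)+(|\bv_1'|^2-|\bv_0'|^2)/2$. MALT draws a standard Gaussian $\bv_0$, performs $L$ steps, and accepts $\bx_L$ with probability $1\wedge e^{-\Delta}$, where $\Delta$ is the sum of the $L$ energy errors. As in \cite{RV}, the chain is stationary throughout: $\bx_0\sim\Pi$.

On a product target, $\Delta$ is a sum of $d$ independent copies of the energy error $\Delta_h$ of one component. Under Assumption \ref{ass_moments} the integrator can be unstable in the tails, so we measure $\Delta_h$ by its truncated second moment
\[
\sigma_h^2\triangleq\E[\Delta_h^2\wedge1].
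\]
We write $\psi$ and $\Psi$ for the standard Gaussian density and distribution function.

\begin{proposition}\label{prop_clt}
Let $T>0$ and $\gamma\ge0$. Suppose that Assumption \ref{ass_moments} holds, as well as Assumption \ref{ass_lip} if $\gamma=0$. Let $h=O(d^{-\epsilon})$ for some $\epsilon>0$, and suppose that $d\sigma_h^2\to\varsigma^2\in[0,\infty]$ along a sequence $d\to\infty$. If $\varsigma<\infty$, then $\Delta\Rightarrow\mathcal N(\varsigma^2/2,\varsigma^2)$. If $\varsigma=\infty$, then $\Delta\to+\infty$ in probability. In both cases
\[
\E[1\wedge e^{-\Delta}]\to2\Psi(-\varsigma/2).
\]
\end{proposition}

The proof is in Appendix \ref{proof_clt}. The relation between the mean and the variance comes from the symmetry argument of \cite[Section 3]{VK}. What has to be added is that large values of $\Delta_h$ are very unlikely, even when the score is only measurable.

\section{Optimal scaling limits for product targets}\label{sec_scaling}

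Let $g\triangleq e^{-\phi/2}$, and let $\hat g$ be its unitary Fourier transform. We measure the smoothness of the target by
\[
\cI(\lambda)\triangleq4\int_{|k|>\lambda}k^2|\hat g(k)|^2\,\dd k .
\]
Since $\cI(0)=\int\phi'^2e^{-\phi}$, this is the Fisher information carried by the frequencies above $\lambda$. Asymptotic statements about $\cI$ refer to $\lambda\to\infty$. We call $\phi$ \emph{regular} if Assumption \ref{ass_lip} holds, or if Assumption \ref{ass_moments} holds and $\cI(\lambda)=O(\lambda^{-\kappa})$ for some $\kappa>2$.

Two quantities describe $\sigma_h^2$. The first is the classical constant, which we write without third derivatives. If $\phi$ is regular, then $g$ belongs to the Sobolev space $H^2(\R)$, so $\phi''$ exists almost everywhere and is square integrable under $e^{-\phi}$. Let $(X_t,V_t)$ be one stationary component of \eqref{eq_langevin}, and let $G(x,v)\triangleq\frac1{24}\phi'(x)^2-\frac1{12}v^2\phi''(x)$. We set $\Sigma\triangleq\E[J^2]$, where
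\begin{equation}\label{eq_J}
J\triangleq G(X_T,V_T)-G(X_0,V_0)+\frac\gamma6\int_0^T(1-V_t^2)\phi''(X_t)\,\dd t+\frac{\sqrt{2\gamma}}6\int_0^TV_t\phi''(X_t)\,\dd W_t .
\end{equation}
The function $-h^2G$ is the first correction in the modified Hamiltonian of the leapfrog integrator; see \cite{HLW}. For $\phi\in C^3$, It\^o's formula gives
\[
J=\int_0^TS(X_t,V_t)\,\dd t,\qquad S(x,v)\triangleq\tfrac14v\phi'(x)\phi''(x)-\tfrac1{12}v^3\phi^{(3)}(x),
\]
so $\Sigma$ is the constant of \cite[Theorem 1]{RV}.\footnote{In \cite{RV} the two terms of $S$ are printed with the same sign. This comes from the term $h^2/8$ of the local error, whose sign differs between Section 2 and the appendix of that paper. The sign in its Section 2 is the correct one.}

The second quantity is new. For $s\ne0$, define
\begin{equation}\label{eq_theta}
\vartheta(s)\triangleq\frac{2\pi}{|s|}\sum_{n\in\Z}\Big(\frac{2\pi n}s\Big)^2\psi\Big(\frac{2\pi n}s\Big)=\sum_{j\in\Z}(1-j^2s^2)e^{-j^2s^2/2},
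\end{equation}
where the equality is Poisson's summation formula. The two series show that $0<\vartheta(s)\le Ce^{-1/s^2}$, that $\vartheta(s)\to1$ as $s\to\infty$, and that $\vartheta'$ decays faster than any power at $0$ and at $\infty$. The \emph{aliasing variance} is
\begin{equation}\label{eq_R}
R(h)\triangleq4h\int_\R k^2|\hat g(k)|^2\,\vartheta(hk)\,\dd k=h\int_0^\infty\vartheta'(s)\,\cI(s/h)\,\dd s .
\end{equation}

\begin{theorem}\label{thm_variance}
Let $T>0$ and $\gamma>0$, and suppose that Assumption \ref{ass_moments} holds. As $h\to0$:
\begin{enumerate}
\item[(i)] If $\phi$ is regular, in particular if $\phi'$ is Lipschitz, then
\[
\sigma_h^2=h^4\Sigma+TR(h)+o\big(h^4+R(h)\big).
\]
\item[(ii)] If $\cI(\lambda)=O(\lambda^{-\kappa})$ for some $\kappa\in[0,2]$, which is always true for $\kappa=0$, then for every $\epsilon>0$
\[
\sigma_h^2=(1+o(1))\,TR(h)+O(h^{2+\kappa-\epsilon}).
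\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{proof_variance}. The result can be read as follows. Up to a telescoping term, $\Delta_h$ is the error of the trapezoidal rule for $\int\phi'(x)\,\dd x$ along the trajectory. At velocity $v$, this rule confuses the frequency $k$ with the frequency $0$ when $hkv\in2\pi\Z$. These resonant velocities are the nodes of the first series in \eqref{eq_theta}. Their contribution accumulates like a martingale, and its variance $TR(h)$ does not depend on $\gamma$. The other velocities contribute $h^4\Sigma$. In point (ii), $R(h)$ has order $h^{1+\kappa}$ when $\cI(\lambda)$ has order $\lambda^{-\kappa}$, so it dominates the remainder.

Comparing the two terms locates the exact range of the classical theory. A separate argument shows that this range is the same for HMC.

\begin{theorem}\label{thm_iff}
Let $\gamma\ge0$. Suppose that Assumption \ref{ass_moments} holds, as well as Assumption \ref{ass_lip} if $\gamma=0$. Let $h=\ell d^{-1/4}$ with $\ell>0$.
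\begin{enumerate}
\item[(i)] We have $\liminf_{d\to\infty}\E[1\wedge e^{-\Delta}]>0$ for every $T>0$ if and only if $\cI(\lambda)=O(\lambda^{-3})$.
\item[(ii)] In that case $\phi$ is regular, and $\Delta\Rightarrow\mathcal N(\frac12\ell^4\Sigma,\ell^4\Sigma)$ for every $T>0$ if and only if $\cI(\lambda)=o(\lambda^{-3})$.
\end{enumerate}
For $\gamma>0$, both equivalences hold for each single value of $T$.
\end{theorem}

The proof is in Appendix \ref{proof_iff}. The condition in (i) says that the square root of the marginal density lies in the Besov space $B^{5/2}_{2,\infty}(\R)$. The condition in (ii) holds as soon as $g\in H^{5/2}(\R)$.

The hypotheses of \cite[Theorem 1]{RV} imply Assumption \ref{ass_lip} and $g\in H^3(\R)$, so that theorem is the special case of one implication in (ii). Its third and fourth derivatives and its eighth moment are not needed. For $\gamma>0$ no derivative has to be bounded. For instance, \eqref{eq_classical} holds for every confining polynomial $\phi$, since $g$ is then a Schwartz function.

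On the other hand, strong log-concavity with a bounded continuous Hessian is not enough. If $g\propto e^{-x^2/4}\big(1+\epsilon\sum_{j\ge0}2^{-9j/4}\cos(2^jx)\big)$ with $\epsilon>0$ small, then $\phi\in C^2$ and $\phi''=1+O(\epsilon)$. Yet $\cI(\lambda)$ has order $\lambda^{-5/2}$, so the condition in (i) fails.

\section{Robustness to rough targets}\label{sec_rough}

When $\cI$ decays like a power, Theorem \ref{thm_variance} gives a scaling limit with an explicit constant. We measure efficiency by the number of accepted proposals per gradient evaluation, one of the criteria used in \cite{BPRSS,RV}. For fixed $T$, it is asymptotically proportional to $h\,\E[1\wedge e^{-\Delta}]$.

\begin{proposition}\label{prop_rough}
Let $T>0$ and $\gamma>0$. Suppose that Assumption \ref{ass_moments} holds and that $\cI(\lambda)\sim c_\phi\lambda^{1-\beta}$, with $c_\phi>0$ and $\beta\in(1,4]$. Let $h=\ell d^{-1/\beta}$. Then $\Delta\Rightarrow\mathcal N(\frac12\ell^\beta\Sigma_\beta,\ell^\beta\Sigma_\beta)$, where
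\[
\Sigma_\beta\triangleq c_\phi T\,\frac{(\beta-1)\,\zeta(\beta)}{(2\pi)^{\beta-1}}\int_\R|v|^{\beta+1}\psi(v)\,\dd v+\begin{cases}0&\text{if }\beta<4,\\ \Sigma&\text{if }\beta=4,\end{cases}
\]
and $\zeta$ is Riemann's zeta function. The acceptance rate tends to $a(\ell)\triangleq2\Psi(-\ell^{\beta/2}\Sigma_\beta^{1/2}/2)$. The efficiency $\ell a(\ell)$ has a unique maximizer $\ell^*$, and $a(\ell^*)=2\Psi(-u)$, where $u>0$ solves $u\psi(u)/\Psi(-u)=2/\beta$.
\end{proposition}

The proof, and the computations for the examples below, are in Appendix \ref{proof_rough}. The optimization over $\ell$ is the usual one, which was carried out for anomalous exponents in \cite{VK}. The bridge potentials $|x|^p$ with $1\le p<2$ have $\beta=2p$. The Huber potential, defined by $\phi'(x)=\max(-1,\min(x,1))$, has $\beta=4$.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Potential & $\beta$ & Step-size & Optimal acceptance rate\\
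\hline
Laplace, $|x|$ & $2$ & $d^{-1/2}$ & $0.452$\\
Bridge, $|x|^{3/2}$ & $3$ & $d^{-1/3}$ & $0.574$\\
Huber & $4$ & $d^{-1/4}$ & $0.651$\\
\hline
\end{tabular}
\end{center}

For the Laplace target, the exponent and the acceptance rate agree with those of \cite{DHN} for HMC, and the constant is $\Sigma_2=\frac T3\sqrt{2/\pi}$. The Huber target lies exactly between the two conditions of Theorem \ref{thm_iff}. The usual tuning rule is valid for it, but \eqref{eq_classical} is false, because the constant is $\Sigma_4=\Sigma+\frac T{45}\sqrt{2/\pi}\,e^{-\phi(1)}$.

\section{Discussion}

Within the classes considered here, the $d^{1/4}$ scaling of MALT and HMC is equivalent to $5/2$ derivatives of the square root of the density, in a mean square sense. For positive friction, the cost of any lack of smoothness is the explicit quantity $TR(h)$.

The results have some limits. Like those of \cite{RV}, they concern independent scalar components at stationarity. We do not claim that the moment condition of Assumption \ref{ass_moments} is necessary. For a potential that is not regular, Theorem \ref{thm_variance} identifies the leading term only when $R(h)$ dominates the remainder in (ii). Finally, for $\gamma=0$ we prove two-sided bounds on the aliasing term, which suffice for Theorem \ref{thm_iff}, but no exact constant.

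\appendix
\section{Table of notations}\label{sec_notations}

\begin{center}
\begin{tabular}{|c|c|p{9.6cm}|}
\hline
\textbf{Notation}&\textbf{Section}&\textbf{Definition}\\
\hline
$\Delta_h,\ \sigma_h^2$&2&Energy error of one component, and its truncated second moment\\
$g,\ \cI$&3&Square root of the marginal density, tail of the Fisher information\\
$G,\ \Sigma$&3&Energy correction, classical variance\\
$\vartheta,\ R$&3&Aliasing weight, aliasing variance\\
$\Lambda,\ F,\ \cE_n$&B&Clipping level, clipped score, energy error after $n$ clipped steps\\
$O(h^\infty)$&B&A quantity that is $O(h^p)$ for every $p$\\
$x\lessapprox y$&B&$x\le C\Lambda^Cy$ for some constant $C$\\
$\cH,\ \|\cdot\|_{(m)}$&C&$L^2(\dd x\otimes\psi(v)\dd v)$, and its Sobolev norms in the velocity\\
$\bA,\bB,\bO,\bK$&C&Operators on $\cH$ for the three updates and for a full step\\
$\cS_n,\ \cM_n$&C&Weighted sum along the trajectory, associated martingale\\
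$r,\ \varrho$&C&Resonant part of the local error, and its size\\
\hline
\end{tabular}
\end{center}

\section{Proofs of Section 2}

In all the proofs, Assumption \ref{ass_moments} holds, and so does Assumption \ref{ass_lip} if $\gamma=0$. The measures $\Pi$ and $\Pi_*$ refer to one component, $H(x,v)\triangleq\phi(x)+v^2/2$, and $h$ is small. The constants $c,C>0$ may depend on $\phi$, $\gamma$, $T$ and on the orders of the moments and derivatives involved, but not on $h$.

\subsection{Proof of Proposition \ref{prop_clt}}\label{proof_clt}

For each integer $n$, Markov's inequality gives $\Pi(|\phi'|>h^{-1/n})\le h^n$ for small $h$. Let $n$ grow slowly enough as $h\to0$, and apply the Cauchy--Schwarz inequality. This yields a level $\Lambda=\Lambda(h)$, not depending on $T$, such that
\begin{equation}\label{eq_Lambda}
\log(1/h)\le\Lambda=h^{-o(1)},\qquad\int_{|\phi'|>\Lambda}|\phi'|^p\,\dd\Pi=O(h^\infty)\quad\text{for every }p\ge0.
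\end{equation}
We write $x\lessapprox y$ for $x\le C\Lambda^Cy$. The factor $C\Lambda^C$ is absorbed by any positive power of $h$.

Let $F\triangleq\max(-\Lambda,\min(\phi',\Lambda))$ and $\alpha\triangleq e^{-\gamma h}$. Starting from $(x_0,v_0)\sim\Pi_*$, with independent standard Gaussians $\xi_n$, define
\begin{align*}
w_n&=v_n-\tfrac h2F(x_n),& x_{n+1}&=x_n+hw_n,\\
v_{n+1}^-&=w_n-\tfrac h2F(x_{n+1}),& v_{n+1}&=\alpha v_{n+1}^-+\sqrt{1-\alpha^2}\,\xi_{n+1}.
\end{align*}
Let $\cF_n\triangleq\sigma(x_0,v_0,\xi_1,\dots,\xi_n)$ and $\cE_n\triangleq\sum_{j<n}\big(H(x_{j+1},v_{j+1}^-)-H(x_j,v_j)\big)$. With $\phi'$ in place of $F$, this is the OBABO trajectory with consecutive O updates merged. We realize $\Delta_h$ in that way, from the same random variables.

\begin{lemma}\label{lem_basic}
For $n\le L$ and nonnegative Borel functions $f$:
\begin{enumerate}
\item[(i)] $\E[e^{-\cE_n}f(x_n,v_n)]=\int f\,\dd\Pi_*$;
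\item[(ii)] $\E[e^{-\cE_n}f(-\cE_n)]=\E[f(\cE_n)]$;
\item[(iii)] with probability $1-O(h^\infty)$, we have $\cE_L=\Delta_h$ and $\max_{n\le L}|\cE_n|\le h^{1/10}$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix \ref{proof_basic}. Let $\bar\Delta\triangleq\cE_L\one_{|\cE_L|\le h^{1/10}}$. By (ii), $\E[e^{-\bar\Delta}]=1$. A Taylor expansion then gives $\E[\bar\Delta]=(\frac12+o(1))\E[\bar\Delta^2]$, and so $\mathrm{Var}(\bar\Delta)=(1+o(1))\E[\bar\Delta^2]$. By (iii), $\E[\bar\Delta^2]=\sigma_h^2+O(h^\infty)$. Since $d$ is at most polynomial in $1/h$, the variable $\Delta$ equals a sum of $d$ independent copies of $\bar\Delta$ with probability tending to one. These copies are uniformly small. The Lindeberg central limit theorem gives the claim for $0<\varsigma<\infty$, and Chebyshev's inequality gives it for $\varsigma\in\{0,\infty\}$. The limit of the acceptance rate is a Gaussian integral. \qed

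By (ii) and (iii), the event $|\cE_n|>h^{1/10}$ contributes $O(h^\infty)$ to $\E[1+e^{-\cE_n}]$. We record the consequences
\begin{equation}\label{eq_hellinger}
\max_{n\le L}\|e^{-\cE_n/2}-1\|_{\LL_2}\to0,\qquad\sigma_h^2=(4+o(1))\,\|e^{-\cE_L/2}-1\|_{\LL_2}^2+O(h^\infty).
\end{equation}

\subsection{Proof of Lemma \ref{lem_basic}}\label{proof_basic}

(i) The leapfrog map $\theta:(x_n,v_n)\mapsto(x_{n+1},v_{n+1}^-)$ is a composition of shears, so it preserves Lebesgue measure for any Borel $F$. Hence $\int e^{H-H\circ\theta}f\circ\theta\,\dd\Pi_*=\int f\,\dd\Pi_*$. The refreshments preserve $\Pi_*$, and (i) follows by induction.

(ii) Realize the $j$-th refreshment as the reflection
\[
\rho_j:(v,\xi_j)\mapsto\big(\alpha v+\sqrt{1-\alpha^2}\,\xi_j,\ \sqrt{1-\alpha^2}\,v-\alpha\xi_j\big).
\]
Then $\Theta\triangleq\theta\rho_{n-1}\theta\cdots\rho_1\theta$ acts on $(x,v,\xi_1,\dots,\xi_{n-1})$. Let $\varphi$ change the signs of $v$ and of the $\xi_j$, and reverse the order of the $\xi_j$. We have $\varphi\theta\varphi=\theta^{-1}$ and $\varphi\rho_j\varphi=\rho_{n-j}$, so $\iota\triangleq\varphi\Theta$ is a volume preserving involution. With $\bar H\triangleq H+\sum_j\xi_j^2/2$, the initial density is proportional to $e^{-\bar H}$ and $\cE_n=\bar H\circ\iota-\bar H$. The change of variables $\iota$ gives (ii).

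(iii) For a bounded Borel function $f$, consider the trapezoidal error
\[
Q_n(f)\triangleq\sum_{j<n}\Big(\int_{x_j}^{x_{j+1}}f-\frac{hw_j}2\big(f(x_j)+f(x_{j+1})\big)\Big).
\]
Expanding the kinetic energies gives
\begin{equation}\label{eq_trapezoid}
\cE_n=Q_n(F)+\sum_{j<n}\int_{x_j}^{x_{j+1}}(\phi'-F)+\frac{h^2}8\big(F(x_n)^2-F(x_0)^2\big).
\end{equation}
The velocities satisfy $w_{j+1}=\alpha w_j-\frac{(1+\alpha)h}2F(x_{j+1})+\sqrt{1-\alpha^2}\,\xi_{j+1}$. Therefore $\|w_j\|_{\LL_p}\lessapprox1$ and $\|w_j-w_l\|_{\LL_p}\lessapprox(h|j-l|)^{1/2}$ for $j,l\le L$ and every $p\ge2$. We claim that
\begin{equation}\label{eq_quadrature}
\max_{n\le L}\|Q_n(F)\|_{\LL_p}\lessapprox h^{1/8}.
\end{equation}
If $\gamma=0$, then $F$ is $M$-Lipschitz, and $|Q_n(F)|\le Mh^2\sum_jw_j^2$ proves the claim.

For $\gamma>0$ we use the smoothing effect of the noise, as in the quadrature estimates of \cite{DG}. Write $F=F_1+F_2$ with $F_1(x)\triangleq h^{-1/2}\int_x^{x+\sqrt h}F$. The function $F_1$ is $2\Lambda h^{-1/2}$-Lipschitz, so $\|Q_n(F_1)\|_{\LL_p}\lessapprox\sqrt h$. The function $F_2$ is bounded by $2\Lambda$ and has a primitive bounded by $\Lambda\sqrt h$. It remains to bound $h\sum_{j<n}\Xi_j$, where $\Xi_j\triangleq w_j(F_2(x_j)+F_2(x_{j+1}))$ is $\cF_j$-measurable.

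Let $(\bar w_j)$ be the autoregressive chain obtained by removing $F$ from the recursion for $(w_j)$. For $2\le l\le1/h$,
\begin{equation}\label{eq_condvar}
\mathrm{Var}\Big(\sum_{j=0}^{l-1}\bar w_j\,\Big|\,\bar w_0\Big)=(1-\alpha^2)\sum_{j=1}^{l-1}(1+\dots+\alpha^{j-1})^2\ge chl^3 .
\end{equation}
Take $l\triangleq\lceil h^{-3/4}\rceil$ and $j\ge l$. Removing $F$ from one step costs at most $Ch\Lambda^2$ in relative entropy. By the chain rule and Pinsker's inequality, given $\cF_{j-l}$, the law of the next $l$ steps is within total variation $C\Lambda\sqrt{hl}\le C\Lambda h^{1/8}$ of the law without $F$. Under the latter, $x_j$ and $x_{j+1}$ are Gaussian with standard deviations at least $ch^{3/8}$, by \eqref{eq_condvar}. An integration by parts then bounds the means of $F_2(x_j)$ and $F_2(x_{j+1})$ by $C\Lambda h^{1/2-3/8}$. Replacing $w_j$ by $w_{j-l}$ in $\Xi_j$ costs $\lessapprox h^{1/8}$ in $\LL_p$. Hence
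\[
\|\E[\Xi_j\mid\cF_{j-l}]\|_{\LL_p}\lessapprox h^{1/8}.
\]
Along each residue class modulo $l$, the variables $\Xi_j-\E[\Xi_j\mid\cF_{j-l}]$ are martingale differences. By Burkholder's inequality, they contribute $\lessapprox hl\sqrt{L/l}\lessapprox h^{1/8}$ to the norm of $h\sum_j\Xi_j$. The first $l$ terms contribute $\lessapprox hl$. This proves \eqref{eq_quadrature}.

By Markov's inequality and a union bound, the event
\[
\Omega_0\triangleq\Big\{\max_{n\le L}|Q_n(F)|\le h^{1/9},\ \max_{n\le L}|w_n|\le h^{-1/2}\Big\}
\]
has probability $1-O(h^\infty)$. Let $\mathcal B$ be the set of $x$ such that $|\phi'(x)|>\Lambda$ or $\int_{x-\sqrt h}^{x+\sqrt h}|\phi'-F|>h^2$. In the second case, choose $t\le\sqrt h$ with $\int_{x-t}^{x+t}|\phi'-F|=h^2$. On $[x-t,x+t]$ we have $|\phi-\phi(x)|\le\Lambda\sqrt h+h^2\le1$, and so
\[
h^2e^{-\phi(x)}\le e\int_{x-\sqrt h}^{x+\sqrt h}|\phi'-F|\,e^{-\phi}.
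\]
Integrating in $x$ and using \eqref{eq_Lambda} gives $\Pi(\mathcal B)=O(h^\infty)$. On $\Omega_0$, if $x_0,\dots,x_{n-1}\notin\mathcal B$, then \eqref{eq_trapezoid} gives $|\cE_n|\le h^{1/9}+Th+h^2\Lambda^2\le h^{1/10}$. Considering the first visit to $\mathcal B$ and using (i), we get
\[
\PP(\Omega_0,\ x_n\in\mathcal B\text{ for some }n\le L)\le\sum_{n\le L}\PP(x_n\in\mathcal B,\ \cE_n\le1)\le e(L+1)\Pi(\mathcal B)=O(h^\infty).
\]
A trajectory that avoids $\mathcal B$ coincides with the unclipped one, and (iii) follows. \qed

\section{Proofs of Section 3}

\subsection{Proof of Theorem \ref{thm_variance}}\label{proof_variance}

By \eqref{eq_hellinger}, we have to estimate a Hellinger distance. We first express it through contractions acting on square roots of densities. The construction is valid for every $\gamma\ge0$.

Let $\cH\triangleq L^2(\dd x\otimes\psi(v)\dd v)$, with norm $\|\cdot\|$. We view $g$ as an element of $\cH$. Let $\bN\triangleq-\partial_v^2+v\partial_v$ and $\bD\triangleq\partial_v-v/2$. The norm $\|f\|_{(m)}\triangleq\|(1+\bN)^{m/2}f\|$ is equivalent to $\sum_{j+l\le m}\|v^j\partial_v^lf\|$. The same notation is used for functions of $v$ alone, in $L^2(\psi)$. Define
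\[
\bA f(x,v)\triangleq f(x+hv,v),\qquad\bB\triangleq e^{-\frac h2F\bD},\qquad\bO\triangleq e^{-\gamma h\bN},\qquad\tO\triangleq\bB\bO\bB,\qquad\bK\triangleq\bA\tO .
\]
Explicitly, $\bB f(x,v)=f(x,v-\frac h2F(x))\exp\{hvF(x)/4-h^2F(x)^2/16\}$, and $\bO$ is the Markov operator of one refreshment. The operators $\bA$ and $\bB$ are unitary, and $\bO$ is a self-adjoint contraction. All three tend strongly to the identity as $h\to0$. Since $h\Lambda\le1$, the operators $\bB^{\pm1}$ are uniformly bounded for each norm $\|\cdot\|_{(m)}$.

By Lemma \ref{lem_basic}(i), the map $U_nf\triangleq e^{-\cE_n/2}(\bB f)(x_n,v_n)/g(x_n)$ is an isometry from $\cH$ into $\LL_2(\PP)$. Direct substitution gives
\[
e^{-\cE_{n+1}/2}f(x_{n+1},v_{n+1}^-)/g(x_{n+1})=U_n\bA\bB f,\qquad\text{hence}\qquad\E[U_{n+1}f\mid\cF_n]=U_n\bK f .
\]
In particular $e^{-\cE_{n+1}/2}=U_n\bA\bB g$, while $e^{-\cE_n/2}=U_n\bB^{-1}g$. With $\cS_nf\triangleq\sum_{j<n}U_jf$, we obtain the exact identity
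\begin{equation}\label{eq_exact}
e^{-\cE_L/2}-1=\cS_L(\bA\bB g-\bB^{-1}g).
\end{equation}
The martingale $\cM_nf\triangleq\sum_{j<n}(U_{j+1}f-U_j\bK f)$ satisfies
\begin{equation}\label{eq_mart}
\cS_n(1-\bK)f=\cM_nf+U_0f-U_nf,\qquad\E[\cM_nf_1\,\cM_nf_2]=n\langle f_1,(1-\bK^*\bK)f_2\rangle .
\end{equation}
We have $\bK^*\bK=\bB^{-1}\bO^2\bB$ and
\begin{equation}\label{eq_split}
1-\tO=(1-\bB)+\bB(1-\bO)+\bB\bO(1-\bB).
\end{equation}
It follows that
\begin{equation}\label{eq_simple}
\|(1-\tO)f\|\le Ch\Lambda\|f\|_{(2)},\quad\|(1-\bK^*\bK)f\|\le Ch\|f\|_{(2)},\quad\|\cM_Lf\|_{\LL_2}\le C\|f\|_{(1)}.
\end{equation}
In particular, the variable $\mathcal T(b,f)\triangleq\cS_L((\bK-1)b+hf)$ satisfies
\begin{equation}\label{eq_T}
\mathcal T(b,f)=U_Lb-U_0b-\cM_Lb+h\cS_Lf,\qquad\|\mathcal T(b,f)\|_{\LL_2}\le C(\|b\|_{(1)}+\|f\|).
\end{equation}

We now isolate the resonant velocities. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $s\neq0$, set
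\[
\chi_s(v)\triangleq\chi(4\pi^2/s^2-v^2),\qquad r_s(v)\triangleq-\ii sv\,(1-\chi_s(v)).
\]
Then $r_s(v)=-\ii sv$ at every point $v=2\pi n/s$ with $n\in\Z$. Moreover, for every $m$,
\begin{equation}\label{eq_rs}
\|r_s\|_{(m)}^2\le C(1+|s|^{-C})\,s^2\vartheta(s).
\end{equation}
Indeed, each derivative of $r_s$ is bounded by $C|s|(1+|v|)^C$. For $|s|\ge1$ we have $\vartheta(s)\ge c$. For $|s|\le1$, the function $r_s$ is supported in $\{v^2\ge4\pi^2/s^2-2\}$, and $\vartheta(s)\ge\psi(2\pi/s)$.

From now on $s=hk$, where $k$ is the frequency dual to $x$. Define $r\in\cH$ by its Fourier transform in $x$, and define $\varrho\ge0$, as follows:
\begin{equation}\label{eq_r}
\hat r(k,v)\triangleq\hat g(k)\,r_s(v)\,\one_{|s|\ge1/\Lambda},\qquad\varrho^2\triangleq\int_{|s|\ge1/\Lambda}s^2\vartheta(s)|\hat g(k)|^2\,\dd k=\frac{hR(h)}4+O(h^\infty).
\end{equation}
The last equality uses $\vartheta(s)\le Ce^{-1/s^2}$ and $\Lambda\ge\log(1/h)$. The function $r$ is real and odd in $v$, and $\|r\|_{(m)}\lessapprox\varrho$ by \eqref{eq_rs}. The theorem rests on two lemmas, proved in Appendices \ref{proof_smooth} and \ref{proof_resonant}.

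\begin{lemma}\label{lem_smooth}
Let $\gamma\ge0$. In each of the following cases, there are $b,f\in\cH$, depending on $h$, such that $\bA\bB g-\bB^{-1}g=r+(\bK-1)b+hf$ and the stated properties hold.
\begin{enumerate}
\item[(i)] If $\phi$ is regular, then $h^{-2}b$ converges in $\|\cdot\|_{(2)}$, $h^{-2}f$ converges in $\cH$, and we have $h^{-4}\|\mathcal T(b,f)\|_{\LL_2}^2\to\Sigma/4$.
\item[(ii)] If $\cI(\lambda)=O(\lambda^{-\kappa})$ with $\kappa\in[0,2]$, then $\|b\|_{(2)}+\|f\|=O(h^{1+\kappa/2-\epsilon})$ for every $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_resonant}
Let $\gamma>0$. Then $\|\cS_Lr\|_{\LL_2}^2=(1+o(1))L\varrho^2$, and uniformly in $b$ and $f$,
\[
\big|\E[\cS_Lr\cdot\mathcal T(b,f)]\big|\lessapprox h^{-1/4}\varrho\,(\|b\|_{(2)}+\|f\|).
\]
\end{lemma}

By \eqref{eq_hellinger}, \eqref{eq_exact} and Lemma \ref{lem_smooth},
\begin{equation}\label{eq_sum}
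\sigma_h^2=(4+o(1))\,\|\cS_Lr+\mathcal T(b,f)\|_{\LL_2}^2+O(h^\infty).
\end{equation}
By Lemma \ref{lem_resonant} and \eqref{eq_r}, $4\|\cS_Lr\|_{\LL_2}^2=(1+o(1))TR(h)+O(h^\infty)$. If $\phi$ is regular, the cross term in \eqref{eq_sum} is $\lessapprox h^{7/4}\varrho\le h^{1/4}(\varrho^2/h+h^4)$. This is $o(h^4+R(h))$, and point (i) follows.

For point (ii), bound twice the cross term by $h^\epsilon\|\cS_Lr\|_{\LL_2}^2+h^{-\epsilon}\|\mathcal T(b,f)\|_{\LL_2}^2$. Then use \eqref{eq_T} and Lemma \ref{lem_smooth}(ii), and recall that $\epsilon$ is arbitrary. \qed

\subsection{Proof of Lemma \ref{lem_smooth}}\label{proof_smooth}

\emph{Expansion of the local error.} Set
\[
q_1\triangleq\tfrac1{96}g\phi'^2(v^2-4),\qquad q_2\triangleq\tfrac1{32}g\phi'^2(v^2-2),\qquad q_3\triangleq\tfrac1{384}g\phi'^3(v^3-6v).
\]
Expand the exponential in $\bB^{\pm1}g$, and replace $F$ by $\phi'$ using \eqref{eq_Lambda}. Since $g\phi'=-2g'$, we get
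\[
\bB^{\pm1}g=g\mp\tfrac{hv}2g'+h^2q_2\pm h^3q_3+O(h^4)\quad\text{in }\cH .
\]
The first two terms contribute $\bA(g-\frac{hv}2g')-(g+\frac{hv}2g')$ to $\bA\bB g-\bB^{-1}g$. With $y\triangleq sv$, the Fourier transform of this function is $\hat g(k)$ times
\[
e^{\ii y}-1-\tfrac{\ii y}2(e^{\ii y}+1)=(e^{\ii y}-1)\big(1-\tfrac y2\cot\tfrac y2\big)=(e^{\ii y}-1)\big(1-\tfrac{\ii y}2\big)-\ii y .
\]
Combining the last two forms with weights $\chi_s$ and $1-\chi_s$ gives $r_s(v)+(e^{\ii y}-1)s^2\mu(s,v)$, where
\[
\mu(s,v)\triangleq s^{-2}\Big[\chi_s(v)\big(1-\tfrac y2\cot\tfrac y2\big)+(1-\chi_s(v))\big(1-\tfrac{\ii y}2\big)\Big],\qquad\mu(0,v)\triangleq\frac{v^2}{12}.
\]
This function is smooth on $\R^2$, and for all $j,l$
\begin{equation}\label{eq_symbol}
|\partial_s^j\partial_v^l\mu(s,v)|\le C(1+|v|)^C(1+|s|)^{-1}.
\end{equation}
To see this, consider three regions. If $|s|\le1$ and $|y|\le\pi$, then $\chi_s=1$ and $\mu$ is $v^2$ times an analytic function of $y$. If $|s|\ge2\pi$, then $\chi_s=0$. Elsewhere we have $1/|s|\le1+|v|$, and $2\pi-|y|\ge s^2/(4\pi)$ on the support of $\chi_s$.

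Define $b^\circ$ by $\hat b^\circ(k,v)\triangleq\hat g(k)s^2\mu(s,v)$. The operator $\bA$ multiplies Fourier transforms by $e^{\ii y}$. By \eqref{eq_rs}, the frequencies $|s|<1/\Lambda$ omitted from $r$ contribute $O(h^\infty)$. Therefore
\begin{equation}\label{eq_expansion}
\bA\bB g-\bB^{-1}g=r+(\bA-1)(b^\circ+h^2q_2)+h^3(\bA+1)q_3+O(h^4).
\end{equation}
We also use the identity $(\bA-1)b=(\bK-1)b+\bA(1-\tO)b$.

\emph{Point (ii).} Take $b\triangleq b^\circ+h^2q_2$, so that $hf=\bA(1-\tO)b+O(h^3)$. By \eqref{eq_symbol},
\[
\|b^\circ\|_{(2)}^2\le C\int\min(s^2,s^4)|\hat g|^2\,\dd k\le Ch^{2+\kappa'}\int|k|^{2+\kappa'}|\hat g|^2\,\dd k,\qquad0\le\kappa'\le2.
\]
The last integral is finite if $\kappa'=0$ or $\kappa'<\kappa$. We conclude with \eqref{eq_simple}.

\emph{Point (i): integrability.} Let $\phi$ be regular, so that $g''=g(\phi'^2/4-\phi''/2)\in L^2(\R)$. We claim that $\phi'g''\in L^2(\R)$. This is clear under Assumption \ref{ass_lip}. Otherwise $g\in H^{2+\delta}(\R)$ for some $\delta\in(0,1)$. For $t\ge1$, the function $g_t\triangleq g\,\mathrm{sgn}(\phi')(|\phi'|-t)_+$ has derivative
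\[
g_t'=\big(\tfrac t2g|\phi'|-2g''\big)\one_{|\phi'|>t}.
\]
By Assumption \ref{ass_moments}, the $L^2$ norms of $g_t$ and of $tg\phi'\one_{|\phi'|>t}$ are $O(t^{-p})$ for every $p$. Also $\|g_t'\|_{L^2}\le C$. By Plancherel's theorem and H\"older's inequality, for every $p$,
\[
2\int_{|\phi'|>t}g''^2\le\Big|\int g''g_t'\Big|+O(t^{-p})\le\|g''\|_{H^\delta}\|g_t\|_{L^2}^\delta\|g_t'\|_{L^2}^{1-\delta}+O(t^{-p})=O(t^{-p}).
\]
This proves the claim. It follows that $g\phi'\phi''\in L^2(\R)$, and so $g\phi'^2\in H^1(\R)$.

\emph{Point (i): the limits of $b$ and $f$.} Take $b\triangleq b^\circ+h^2(q_2-q_1)$, so that
\[
hf=\bA(1-\tO)b+h^2(\bA-1)q_1+h^3(\bA+1)q_3+O(h^4).
\]
The function $h^{-2}b^\circ$ is the multiplier $\mu(hk,v)$ applied to $-g''$. By dominated convergence it tends to $-v^2g''/12$ in $\|\cdot\|_{(2)}$. Hence
\[
h^{-2}b\to b_\infty\triangleq-\tfrac1{12}v^2g''+q_2-q_1=-\tfrac12gG .
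\]
We also have $F\bD(h^{-2}b)\to\phi'\bD b_\infty$ in $\cH$. Only the term $b^\circ$ needs an argument, and we know that $Fg''\to\phi'g''$ in $L^2(\R)$.
\begin{itemize}
\item If $g\in H^{2+\delta}$, then \eqref{eq_symbol} gives $\|h^{-2}b^\circ+v^2g''/12\|_{(1)}\le Ch^\delta$. This suffices because $\Lambda h^\delta\to0$.
\item Under Assumption \ref{ass_lip}, $F$ is $M$-Lipschitz, and we use the following bound. For $p\in H^2(\R)$, the multiplier $p(hk)$ is the convolution with a kernel whose first absolute moment is at most $Ch\|p\|_{H^2}$. By Young's inequality, for every bounded Lipschitz function $a(x)$,
\begin{equation}\label{eq_commutator}
\big\|\,[\,p(hk),a\,]\,\big\|_{L^2\to L^2}\le Ch\,\|p\|_{H^2}\,\mathrm{Lip}(a).
\end{equation}
By \eqref{eq_symbol}, $F$ can thus be moved through the multiplier $\bD\mu(hk,v)$ at a cost $O(h)$ in $\cH$. These multipliers converge strongly as maps from $L^2(\R)$ to $\cH$, which gives the limit.
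\end{itemize}
Now insert $1-\bB=\frac h2\int_0^1\bB^tF\bD\,\dd t$ and $1-\bO=\gamma h\int_0^1\bO^t\bN\,\dd t$ in \eqref{eq_split}. We obtain $h^{-3}(1-\tO)b\to(\phi'\bD+\gamma\bN)b_\infty$, and therefore
\[
h^{-2}f\to f_\infty\triangleq\gamma\bN b_\infty+\phi'\bD b_\infty+v\partial_xq_1+2q_3 .
\]
The last three terms cancel, since
\[
\frac{\phi'\bD b_\infty}g=-\phi'\phi''\,\frac{v^3-4v}{48}+\phi'^3\frac v{96},\qquad\frac{v\partial_xq_1}g=\phi'\phi''\,\frac{v^3-4v}{48}-\phi'^3\frac{v^3-4v}{192}.
\]
Thus $f_\infty=\gamma\bN b_\infty=-\frac12g\cdot\frac\gamma6(1-v^2)\phi''$.

\emph{Point (i): the limit of the variance.} The score is continuous, and the martingale problem for the generator $\mathcal L\triangleq v\partial_x-\phi'\partial_v-\gamma\bN$ is well posed. This is standard under Assumption \ref{ass_lip}. Otherwise $\gamma>0$, and Girsanov's theorem gives existence and uniqueness up to explosion. There is no explosion, because $\mathcal LH\le\gamma$ and $H$ tends to infinity at infinity, since $g\in H^1(\R)$ tends to zero.

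The mean and the second moment matrix of one increment of $(x_n,v_n)$, divided by $h$, converge locally uniformly to the coefficients of \eqref{eq_langevin}. The fourth moments are $O(h^2)$ locally uniformly. For a well posed martingale problem with continuous coefficients, these conditions imply weak convergence of the interpolated chain to the diffusion, from every starting point \cite[Theorem 11.2.3]{SV}. So $(x_n,v_n)$ converges weakly to $Z_t\triangleq(X_t,V_t)$. By Lemma \ref{lem_basic}(i) and \eqref{eq_hellinger}, $Z_t\sim\Pi_*$ for all $t$. Define
\[
J(u,\tilde u)\triangleq u(Z_T)-u(Z_0)-\sqrt{2\gamma}\int_0^T\partial_vu(Z_t)\,\dd W_t+\int_0^T\tilde u(Z_t)\,\dd t .
\]
Then $\|J(u,\tilde u)\|_{\LL_2}\le C(\|gu\|_{(1)}+\|g\tilde u\|)$, and $J(b_\infty/g,f_\infty/g)=-J/2$ with $J$ as in \eqref{eq_J}. By \eqref{eq_T} and density, it suffices to prove that $\|\mathcal T(gu,g\tilde u)\|_{\LL_2}\to\|J(u,\tilde u)\|_{\LL_2}$ for fixed $u,\tilde u\in C_c^\infty(\R^2)$.

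For such functions, $h^{-1}(\bK-1)(gu)\to(v\partial_x-\phi'\bD-\gamma\bN)(gu)=g\mathcal Lu$ in $\cH$. The function $\mathcal Lu+\tilde u$ is bounded and continuous. By the strong convergence of $\bB$ and by \eqref{eq_hellinger},
\[
\mathcal T(gu,g\tilde u)=h\sum_{n<L}(\mathcal Lu+\tilde u)(x_n,v_n)+o(1)\quad\text{in }\LL_2 .
\]
This sum is bounded, and it converges in law to $\int_0^T(\mathcal Lu+\tilde u)(Z_t)\,\dd t$. By It\^o's formula the limit equals $J(u,\tilde u)$. \qed

\subsection{Proof of Lemma \ref{lem_resonant}}\label{proof_resonant}

We solve the Poisson equation for the operator without force, $\bK_0\triangleq\bA\bO$, and then show that the force is a small perturbation. Let $n_0\triangleq\lceil h^{-1/2}\rceil$ and $u\triangleq\sum_{j<n_0}\bK_0^jr$, so that $(1-\bK_0)u=r-\bK_0^{n_0}r$.

\emph{Step 1: the dynamics without force.} We show that
\begin{equation}\label{eq_free}
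\|u\|\lessapprox h^{-1/4}\varrho,\qquad\|\bK_0^{n_0}r\|\lessapprox h\varrho,\qquad\big|\|u\|^2-\|\bO u\|^2-\varrho^2\big|\lessapprox h^{1/2}\varrho^2 .
\end{equation}
At a fixed frequency, $\bA$ acts on $L^2(\psi)$ as multiplication by $e^{\ii sv}$. By Plancherel's theorem, it suffices to prove \eqref{eq_free} with $r_s$ in place of $r$ and $\varrho_s^2\triangleq s^2\vartheta(s)$ in place of $\varrho^2$, uniformly in $|s|\ge1/\Lambda$. For such $s$, \eqref{eq_rs} gives $\|r_s\|_{(m)}\lessapprox\varrho_s$.

Let $(\bar w_j)_{j\in\Z}$ be the stationary autoregressive chain with kernel $\bO$. It is reversible, and its past and future are independent given $\bar w_0$. For $0\le j,l\le n_0$, this gives
\[
\Gamma_{jl}\triangleq\langle\bK_0^jr_s,\bK_0^lr_s\rangle=\E\big[\overline{r_s(\bar w_{-j})}\,r_s(\bar w_l)\,e^{\ii s\Upsilon_{jl}}\big],\qquad\Upsilon_{jl}\triangleq\sum_{n=0}^{l-1}\bar w_n-\sum_{n=0}^{j-1}\bar w_{-n}.
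\]
Let $\tau_{jl}$ be the standard deviation of $\Upsilon_{jl}$. If it is nonzero, regress $\bar w_{-j}$ and $\bar w_l$ on the standard Gaussian $\xi\triangleq\Upsilon_{jl}/\tau_{jl}$; the coefficients lie in $[-1,1]$. Integrate by parts $m$ times in $\xi$. Each resulting term is $(|s|\tau_{jl})^{-m}$ times the expectation of a product involving a polynomial in $\xi$ and two derivatives of $r_s$, of total order at most $m$. Since $\E[\xi^{2p}\mid\bar w_l]\le C(1+\bar w_l^2)^p$, the Cauchy--Schwarz inequality bounds this expectation by $C\|r_s\|_{(m)}^2$. Together with $|\Gamma_{jl}|\le\|r_s\|^2$, this gives for every $m$
\begin{equation}\label{eq_Gamma}
|\Gamma_{jl}|\lessapprox\varrho_s^2\,(1+|s|\tau_{jl})^{-m}.
\end{equation}
We have $\tau_{jl}\ge|\mathrm{Cov}(\Upsilon_{jl},\bar w_0)|\ge\alpha^{n_0}|j-l|\ge|j-l|/2$. Summing \eqref{eq_Gamma} with $m=2$ proves the first bound of \eqref{eq_free}. Conditioning on the past and using \eqref{eq_condvar} gives $\tau_{n_0n_0}^2\ge ch^{-1/2}$. So \eqref{eq_Gamma} with $m=8$ proves the second bound.

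By these two bounds, $\|u\|^2-\|\bO u\|^2=\|u\|^2-\|u-r_s+\bK_0^{n_0}r_s\|^2$ differs from
\begin{equation}\label{eq_greenkubo}
\Gamma_{00}+2\,\mathrm{Re}\sum_{l=1}^{n_0-1}\Gamma_{0l}
\end{equation}
by $\lessapprox h^{3/4}\varrho_s^2$. We compare $\Gamma_{0l}$ with $\Gamma_l^\circ\triangleq\langle r_s,\bA^lr_s\rangle=\int|r_s|^2e^{\ii slv}\psi\,\dd v$. Let $t\triangleq1+|s|l$, so that $l\le\Lambda t$. The same integration by parts gives $|\Gamma_l^\circ|\lessapprox\varrho_s^2t^{-m}$ for all $l\ge0$. On the other hand, by telescoping,
\[
\|(\bK_0^l-\bA^l)r_s\|\le\sum_{j<l}\|(\bO-1)\bA^jr_s\|\le\gamma h\sum_{j<l}\|\bN\bA^jr_s\|\lessapprox ht^3\varrho_s .
\]
For $1\le l<n_0$, it follows that
\[
|\Gamma_{0l}-\Gamma_l^\circ|\lessapprox\varrho_s^2\min(ht^3,t^{-7})\lessapprox\varrho_s^2h^{1/2}l^{-2}.
\]
Also $\sum_{l\ge n_0}|\Gamma_l^\circ|\lessapprox h^{1/2}\varrho_s^2$. So \eqref{eq_greenkubo} differs by $\lessapprox h^{1/2}\varrho_s^2$ from
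\[
\sum_{l\in\Z}\Gamma_l^\circ=\frac{2\pi}{|s|}\sum_{n\in\Z}\big(|r_s|^2\psi\big)\Big(\frac{2\pi n}s\Big)=s^2\vartheta(s),
\]
where we used Poisson's formula and the values of $r_s$ at the points $2\pi n/s$. This proves \eqref{eq_free}.

\emph{Step 2: the force.} Let $[f]^2\triangleq\|f\|^2+h^{-1}(\|f\|^2-\|\bO f\|^2)$. Since $\gamma>0$, this is comparable to $\langle f,(1+\bN\wedge h^{-1})f\rangle$. We have
\[
\|(\bB^{\pm1}-1)f\|\le Ch\Lambda\|f\|_{(1)},\qquad\|\bO f\|_{(1)}\le Ch^{-1/2}\|f\|.
\]
Hence $(\bB^{\pm1}-1)\bO$ and their adjoints have norm at most $Ch^{1/2}\Lambda$. Write $\tO-\bO=\bB\bO(\bB-1)+(\bB-1)\bO$. Then $\|(\tO-\bO)f\|$ is bounded both by $Ch\Lambda\|f\|_{(1)}$ and by $Ch^{1/2}\Lambda\|f\|$. Apply the first bound to the part of $f$ where $\bN\le1/h$, and the second to the rest. This gives
\begin{equation}\label{eq_perturb}
\|(\tO-\bO)f\|\le Ch\Lambda[f],\qquad\big|\|\tO f\|^2-\|\bO f\|^2\big|\le Ch\Lambda\|f\|\,[f].
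\end{equation}
The same holds for $\tO^*$, which is obtained by changing the sign of $F$. We deduce that
\begin{equation}\label{eq_KV}
\max_{n\le L}\|\cS_n(\bK-\bK_0)u\|_{\LL_2}\le C\Lambda^2\|u\|,
\end{equation}
by the resolvent method of Kipnis and Varadhan \cite{KV}. Let
\[
z\triangleq(1+h-\bK)^{-1}(\bK-\bK_0)u,\qquad Q^2\triangleq h^{-1}\langle z,(1+h-\bK)z\rangle .
\]
The quantity $2\langle z,(1-\bK)z\rangle$ dominates both $\|z\|^2-\|\bK z\|^2$ and $\|z\|^2-\|\bK^*z\|^2$, which are nonnegative. So both are at most $2hQ^2$, and $\|z\|\le Q$. Put $z'\triangleq\bA^{-1}z$, so that $\bK^*z=\tO^*z'$. Then \eqref{eq_perturb} gives $[z']^2\le3Q^2+C\Lambda Q[z']$, whence $[z']\le C\Lambda Q$. Therefore
\[
hQ^2=\langle(\tO^*-\bO)z',u\rangle\le Ch\Lambda^2Q\|u\|,\qquad\text{that is,}\qquad Q\le C\Lambda^2\|u\|.
\]
By \eqref{eq_mart}, $\cS_n(\bK-\bK_0)u=h\cS_nz+\cM_nz+U_0z-U_nz$, and this has norm at most $CQ$. This proves \eqref{eq_KV}.

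\emph{Step 3: conclusion.} We have $r=(1-\bK)u+(\bK-\bK_0)u+\bK_0^{n_0}r$. By \eqref{eq_mart}, \eqref{eq_free} and \eqref{eq_KV},
\begin{equation}\label{eq_approx}
\max_{n\le L}\|\cS_nr-\cM_nu\|_{\LL_2}\lessapprox h^{-1/4}\varrho .
\end{equation}
By \eqref{eq_free} we have $[u]\lessapprox h^{-1/2}\varrho$. Then \eqref{eq_perturb} and \eqref{eq_free} give $\big|\|u\|^2-\|\bK u\|^2-\varrho^2\big|\lessapprox h^{1/4}\varrho^2$. Hence $\|\cM_Lu\|_{\LL_2}^2=(1+o(1))L\varrho^2$, and the first claim follows from \eqref{eq_approx}.

Conditioning \eqref{eq_approx} on $\cF_0$ gives $\|\sum_{j<n}\bK^jr\|\lessapprox h^{-1/4}\varrho$ for $n\le L$. The velocity flip conjugates $\bA,\bB,\bO$ to $\bA^{-1},\bB^{-1},\bO$, and thus $\bK^*$ to $\bA^{-1}\bK\bA$. The function $r$ is odd in $v$, and $\|\bA r-\bK r\|\lessapprox h\varrho$ by \eqref{eq_simple}. Therefore
\[
\Big\|\sum_{j=1}^n(\bK^*)^jr\Big\|=\Big\|\sum_{j=1}^n\bK^j\bA r\Big\|\le\Big\|\sum_{j<n}\bK^jr\Big\|+n\|\bA r-\bK r\|\lessapprox h^{-1/4}\varrho .
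\]
For $0\le n\le L$ and any $f\in\cH$, it follows that
\[
|\E[\cS_Lr\cdot U_nf]|=\Big|\Big\langle\sum_{j=1}^n(\bK^*)^jr+\sum_{j<L-n}\bK^jr,\ f\Big\rangle\Big|\lessapprox h^{-1/4}\varrho\|f\|.
\]
This handles every term of $\mathcal T(b,f)$ in \eqref{eq_T} except $\cM_Lb$. For that term, \eqref{eq_mart} and \eqref{eq_simple} give $|\E[\cM_Lu\,\cM_Lb]|\le C\|u\|\|b\|_{(2)}$. By \eqref{eq_approx} and \eqref{eq_simple}, replacing $\cM_Lu$ by $\cS_Lr$ costs $\lessapprox h^{-1/4}\varrho\|b\|_{(1)}$. \qed

\subsection{Proof of Theorem \ref{thm_iff}}\label{proof_iff}

Limits are taken along $h=\ell d^{-1/4}$. Apply Proposition \ref{prop_clt} along subsequences. It shows that the acceptance rate stays away from zero if and only if $\sigma_h^2=O(h^4)$, and that \eqref{eq_classical} holds if and only if $h^{-4}\sigma_h^2\to\Sigma$.

\emph{Positive friction.} The first form of \eqref{eq_R} gives $R(h)\ge ch\,\cI(1/h)$. The function $\cI$ is monotone, and the ratio of consecutive step-sizes tends to one. So $R(h)=O(h^{1+\kappa})$ implies $\cI(\lambda)=O(\lambda^{-\kappa})$, and likewise with $o$. The converse implications follow from the second form of \eqref{eq_R} and dominated convergence. For regular $\phi$, both equivalences now follow from Theorem \ref{thm_variance}(i).

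It remains to show that $\sigma_h^2=O(h^4)$ forces $\phi$ to be regular. Suppose that $\cI(\lambda)=O(\lambda^{-\kappa})$ with $\kappa\in[0,2]$. Theorem \ref{thm_variance}(ii) with $\epsilon=1/4$ gives $R(h)=O(h^{7/4+\kappa})$, and hence $\cI(\lambda)=O(\lambda^{-\kappa-3/4})$. Starting from $\kappa=0$, three iterations reach $\kappa=9/4>2$.

\emph{Zero friction.} Here $\phi$ is regular, $\bO=1$, and $\bK=\bA\bC$ is unitary, with $\bC\triangleq\bB^2$. Moreover $U_n=U_0\bK^n$. Let $Y_n\triangleq\sum_{j<n}\bK^jr$, which does not depend on $T$. With $b,f$ from Lemma \ref{lem_smooth}(i), the cross term in \eqref{eq_sum} is
\[
\Big\langle Y_L,\ (\bK^L-1)b+h\sum_{j<L}\bK^jf\Big\rangle .
\]
We claim that it is $o(h^2)(\|Y_L\|+h^2)$. Since $h^{-2}b$ and $h^{-2}f$ converge in $\cH$, it suffices by density to show that $\max_{n\le L}|\langle Y_L,\bK^nz\rangle|=o(h^2)$ for fixed $z\in C_c^\infty(\R^2)$.

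Identify $\cH$ with $L^2(\R^2)$ through multiplication by $\sqrt\psi$. Then $\bK$ is the composition with a volume preserving map, and both this map and its inverse are $(1+Ch)$-Lipschitz. So $\|\partial_x\bK^jz\|\le C$ for $|j|\le L$. By \eqref{eq_rs}, $\|r_s\|^2\le Cs^6(1\wedge s^2)$. Since $g\in H^2(\R)$, dominated convergence gives
\[
|\langle r,\bK^jz\rangle|^2\le C\int k^{-2}\|r_s\|^2|\hat g|^2\,\dd k\le Ch^6\int k^4(1\wedge s^2)|\hat g|^2\,\dd k=o(h^6).
\]
Summing $L$ such terms proves the claim. By \eqref{eq_sum} and Lemma \ref{lem_smooth}(i),
\begin{equation}\label{eq_hmc}
\sigma_h^2=(4+o(1))\|Y_L\|^2+h^4(\Sigma+o(1)).
\end{equation}
The size of $Y_L$ is given by the next lemma, proved in Appendix \ref{proof_hmc}.

\begin{lemma}\label{lem_hmc}
Let $\gamma=0$ and $y\triangleq\max_{n\le L}\|Y_n\|$. For small $h$,
\[
c\int_{1/h}^{2/h}|\hat g(k)|^2\,\dd k\ \le\ hy^2\ \le\ C\int_\R\min(|hk|^3,|hk|^6)\,|\hat g(k)|^2\,\dd k .
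\]
\end{lemma}

Let $D(\lambda)\triangleq\lambda^5\int_\lambda^{2\lambda}|\hat g|^2$. Since $|\hat g|$ is even, $\cI(\lambda)=O(\lambda^{-3})$ is equivalent to $D(\lambda)=O(1)$, and likewise with $o$. The upper bound of Lemma \ref{lem_hmc} reads
\[
h^{-4}y^2\le C\sum_{j\in\Z}\min(2^{-2j},2^j)\,D(2^j/h).
\]
With \eqref{eq_hmc}, this proves that the conditions in (i) and (ii) are sufficient.

Conversely, suppose that $\|Y_{\lfloor T/h\rfloor}\|=O(h^2)$ for every $T$. Then this bound is uniform over a set $E\subset(0,2]$ of values of $T$ with measure greater than $7/4$. By Egorov's theorem, the same is true with $o(h^2)$. For any $n\le1/h$, there is $t\in(0,1]$ such that $t$ and $t+nh$ both lie in $E$. With $j=\lfloor t/h\rfloor$, unitarity gives $\|Y_n\|=\|Y_{n+j}-Y_j\|$. So $\max_{n\le1/h}\|Y_n\|$ is $O(h^2)$, respectively $o(h^2)$.

The lower bound of Lemma \ref{lem_hmc} with $T=1$ now shows that $D(1/h)$ is $O(1)$, respectively $o(1)$. For large $\lambda$, the interval $[\lambda,2\lambda]$ is covered by the intervals $[1/h,2/h]$ of two consecutive step-sizes. So the same bounds hold for $D(\lambda)$, and the conditions are necessary. \qed

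\subsection{Proof of Lemma \ref{lem_hmc}}\label{proof_hmc}

We use a positive commutator, in the manner of Kato \cite{Kato} and of the proof of averaging lemmas in \cite{JLT}. For a complex valued $f\in\cH$, let $\tilde f(k,\omega)$ be the unitary Fourier transform of $f\sqrt\psi$ in both variables. The operator $\bA$ maps $\tilde f(k,\omega)$ to $\tilde f(k,\omega-s)$. In the variables $(x,\omega)$, the operator $\bC$ is multiplication by $e^{-\ii h\omega F(x)}$, which is $hM|\omega|$-Lipschitz in $x$.

Let $p\in H^2(\R)$ and $\tau$ be real functions with $|\tau(\omega)|\le2/(1+h|\omega|)$. Let $\bP$ be the multiplier $p(s)\tau(\omega)$. Then $\bP^+\triangleq\bA\bP\bA^{-1}$ is the multiplier $p(s)\tau(\omega-s)$. Applying \eqref{eq_commutator} for each $\omega$ gives $\|[\bP,\bC]\|\le Ch$. Hence
\begin{equation}\label{eq_flux}
\langle\bK f,\bP^+\bK f\rangle=\langle\bC f,\bP\bC f\rangle=\langle f,\bP f\rangle+O(h)\|f\|^2 .
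\end{equation}

\emph{Upper bound.} Take $p(s)=s/(1+s^2)$ and $\tau(\omega)=\arctan(\omega)/(1+h|\omega|)$. Then $\tau'(\omega)\ge(1+\omega^2)^{-1}-3h$, so that
\[
p(s)\big(\tau(\omega)-\tau(\omega-s)\big)\ge c\,\frac{\min(s^2,|s|^{-1})}{1+\omega^2}-3h .
\]
Let $\|f\|=1$, $f_j\triangleq\bK^jf$ and $n\le L$. By \eqref{eq_flux}, the sum $\sum_{j=1}^n\langle f_j,(\bP-\bP^+)f_j\rangle$ telescopes up to $O(nh)$, and is therefore bounded. Thus
\[
\sum_{j=1}^n\iint\frac{\min(s^2,|s|^{-1})}{1+\omega^2}\,|\tilde f_j|^2\,\dd k\,\dd\omega\le C .
\]
By the Cauchy--Schwarz inequality,
\[
|\langle Y_n,\bK^nf\rangle|^2=\Big|\sum_{j=1}^n\langle r,f_j\rangle\Big|^2\le Cn\int\max(s^{-2},|s|)\,\|r_s\|_{(1)}^2\,|\hat g|^2\,\dd k .
\]
By \eqref{eq_rs}, the weight of $|\hat g|^2$ is at most $C\min(|s|^3,|s|^6)$. Taking the supremum over $f$ gives the upper bound.

\emph{Lower bound.} Take $p$ smooth with $\one_{[1,2]}\le p\le\one_{[1/2,3]}$, and let $\nu^2\triangleq\int p(hk)|\hat g(k)|^2\,\dd k$. The average $Y\triangleq L^{-1}\sum_{n=1}^LY_n$ satisfies
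\[
\|Y\|\le y,\qquad\bK Y=Y-r+L^{-1}\bK Y_L .
\]
We first move $r$ into one period in $\omega$. For $s\in[1/2,3]$, set
\[
\tilde z(k,\omega)\triangleq\one_{\omega<0}\sum_{j\ge0}\tilde r(k,\omega-js)-\one_{\omega\ge0}\sum_{j\ge1}\tilde r(k,\omega+js),
\]
and set $\tilde z\triangleq0$ for other values of $s$. The functions $r_s\sqrt\psi$ with $s\in[1/2,3]$ are bounded in the Schwartz space, so $|\tilde z|\le C|\hat g(k)|(1+|\omega|)^{-2}$. For these $s$, the function $r'\triangleq r-(1-\bA)z$ has transform $\one_{[0,s)}(\omega)\sum_{j\in\Z}\tilde r(k,\omega+js)$. The formulas of Poisson and Parseval give
\begin{equation}\label{eq_period}
\int_0^s|\tilde r'(k,\omega)|^2\,\dd\omega=s^2\vartheta(s)|\hat g(k)|^2\ge c|\hat g(k)|^2 .
\end{equation}
Let $Y'\triangleq Y-z$, so that $\bA(\bC Y-z)=Y'-r'+L^{-1}\bK Y_L$. The decay of $\tilde z$ gives $\|(\bC^*-1)\bP z\|\le Ch\Lambda\nu$. With \eqref{eq_flux}, we get
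\[
\langle\bC Y-z,\bP(\bC Y-z)\rangle=\langle Y',\bP Y'\rangle+O(hy^2+h\Lambda\nu y).
\]
After multiplication by $\sqrt{p(s)}$, the functions $Y'$ and $r'$ have norm at most $C(y+\nu)$. Also $\|L^{-1}\bK Y_L\|\le Chy$. With $\varepsilon\triangleq h(y+\Lambda\nu)^2$, it follows that
\begin{equation}\label{eq_balance}
\langle Y'-r',\bP^+(Y'-r')\rangle=\langle Y',\bP Y'\rangle+O(\varepsilon).
\end{equation}
We apply \eqref{eq_balance} with two choices of $\tau$.
\begin{itemize}
\item For $\tau(\omega)=\one_{\omega\ge0}/(1+h|\omega|)$, we have $\bP^+r'=0$, and $\tau(\omega)-\tau(\omega-s)=\one_{[0,s)}(\omega)+O(h)$ on the support of $p$. Hence $\int p(s)\int_0^s|\tilde Y'|^2\,\dd\omega\,\dd k=O(\varepsilon)$.
\item For $\tau(\omega)=\one_{\omega<0}/(1+h|\omega|)$, we have $\bP r'=0$, and $\tau(\omega-s)-\tau(\omega)=\one_{[0,s)}(\omega)+O(h)$ on the support of $p$. Hence $\int p(s)\int_0^s|\tilde Y'-\tilde r'|^2\,\dd\omega\,\dd k=O(\varepsilon)$.
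\end{itemize}
By the triangle inequality and \eqref{eq_period}, $\nu^2\le Ch(y^2+\Lambda^2\nu^2)$. Since $h\Lambda^2\to0$, we conclude that $\nu^2\le Chy^2$. \qed

\section{Proofs of Section 4}\label{proof_rough}

\subsection{Proof of Proposition \ref{prop_rough}}

We have $\cI(\lambda)\le C\lambda^{1-\beta}$ for all $\lambda>0$. Dominated convergence in \eqref{eq_R} and an integration by parts give
\[
h^{-\beta}R(h)\to c_\phi\int_0^\infty\vartheta'(s)s^{1-\beta}\,\dd s=c_\phi(\beta-1)\int_0^\infty\vartheta(s)s^{-\beta}\,\dd s .
\]
Substituting $v=2\pi n/s$ in the $n$-th term of the first series in \eqref{eq_theta} yields
\[
\int_0^\infty\vartheta(s)s^{-\beta}\,\dd s=2\sum_{n\ge1}\frac{(2\pi n)^{1-\beta}}n\int_0^\infty v^{\beta+1}\psi(v)\,\dd v=\frac{\zeta(\beta)}{(2\pi)^{\beta-1}}\int_\R|v|^{\beta+1}\psi(v)\,\dd v .
\]
Apply Theorem \ref{thm_variance}(i) if $\beta>3$, and Theorem \ref{thm_variance}(ii) with $\kappa=\beta-1$ if $\beta\le3$. In both cases $h^{-\beta}\sigma_h^2\to\Sigma_\beta$, and Proposition \ref{prop_clt} gives the two limits.

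In the variable $u=\ell^{\beta/2}\Sigma_\beta^{1/2}/2$, the efficiency is proportional to $u^{2/\beta}\Psi(-u)$. Its derivative has the sign of $2/\beta-u\psi(u)/\Psi(-u)$. The Gaussian hazard rate is increasing, so $u\psi(u)/\Psi(-u)$ increases from $0$ to $\infty$. The maximizer is therefore unique and solves the stated equation. \qed

\subsection{The examples}

For $\phi=|x|^p+\text{const}$ with $1\le p<2$, the function $\hat g$ is a multiple of a symmetric $p$-stable density. Hence $\hat g(k)\sim c|k|^{-1-p}$; see \cite{BG}. This gives $\beta=2p$. For $p=1$ we have $\hat g(k)=(4\pi)^{-1/2}(k^2+1/4)^{-1}$, so $c_\phi=2/\pi$. With $\zeta(2)=\pi^2/6$ and $\int|v|^3\psi=2\sqrt{2/\pi}$, we get $\Sigma_2=\frac T3\sqrt{2/\pi}$.

For the Huber potential, the distribution $g'''$ is the sum of $\frac12g(1)(\delta_1-\delta_{-1})$ and an integrable function. By the Riemann--Lebesgue lemma,
\[
k^6|\hat g(k)|^2=(2\pi)^{-1}e^{-\phi(1)}\sin^2k+o(1).
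\]
Hence $\beta=4$ and $c_\phi=2e^{-\phi(1)}/(3\pi)$. With $\zeta(4)=\pi^4/90$ and $\int|v|^5\psi=8\sqrt{2/\pi}$, we get $\Sigma_4-\Sigma=\frac T{45}\sqrt{2/\pi}\,e^{-\phi(1)}$.

\end{document}
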